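\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Common-Pool Impulse Games in which\\ Withdrawals Can Pass for Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\ge2$ firms that withdraw from a common reserve and pay the same fixed cost $\kappa>0$ for each withdrawal. The reserve is a L\'evy process with mean growth $\alpha>0$, a Brownian part, and bounded downward jumps with L\'evy measure $\nu$. The firms observe the reserve and a public randomisation device, but not the cause of a jump. We compute the best total Nash equilibrium payoff, as a fraction of the cooperative payoff, in the limit of vanishing discount rate. For public strategies, which include all pure strategies, the fraction is $(1-\Lambda/\alpha)^+$, where $\Lambda=\int((n-1)z-n\kappa)^+\nu(dz)$. It is non-decreasing in the fixed cost, and it is zero for all small $\kappa$ if the jumps have infinite variation. For unrestricted strategies the fraction is one. In the equilibria that approach this limit, one firm stages fake shocks at random and later signals whether it has done so.
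\end{abstract}

\noindent\textbf{Keywords}: \textit{Impulse control, Stochastic Differential Games, Jump-diffusion, Common-pool resource, Imperfect monitoring, Private strategies}.

\section{Introduction}

A fixed cost makes a firm act in lumps. If the state of the market is a diffusion, a lump cannot be concealed, because every jump is somebody's doing. Mguni \cite{M} added exogenous jumps to stochastic differential games in which both players use impulse controls. One of the examples in that paper concerns two players who consume a single exhaustible reserve at fixed and proportional costs. Putting these two ingredients together raises a question that has no counterpart for diffusions. What can the firms achieve if they cannot tell a rival's impulse from a shock?

The difficulty is that any firm can imitate a shock and keep the proceeds. To deter this, it seems that every firm must be penalised after every large shock, genuine ones included. We show that this is so when the firms act on public information, and we find the exact cost for patient firms. The fixed cost enters in an unusual way: it makes imitation less profitable, so a larger fixed cost can leave the firms better off.

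We then show that the cost can be avoided. If one firm imitates shocks \emph{on purpose}, at a small rate, it alone knows which jumps were its own. It can use this knowledge to audit the others, and the loss disappears in the limit.

\subsection*{Background Material}

With one firm, extraction at a fixed cost is the dividend problem of \cite{JS} and, for spectrally negative L\'evy processes, of \cite{L}. Games with impulse controls on both sides are studied in \cite{C} in the zero-sum case and in \cite{ABCCV,BCG} in the non-zero-sum case, for diffusions. The verification theorems of \cite{M} allow jumps and are formulated for Markov controls. None of these papers considers impulses that are mistaken for noise. The closest control models that we know are \cite{ELO}, where a thief hides a continuous flow in Brownian noise, and \cite{EMO}, where a possible rival can seize the whole reserve. In both, the uncertainty concerns the existence of the opponent.

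The mechanisms that we use come from repeated games. Radner, Myerson and Maskin \cite{RMM} showed that public equilibria can remain inefficient for patient players when bad news cannot be attributed to anyone. Abreu, Milgrom and Pearce \cite{AMP} computed such a loss for Poisson signals, and Sannikov and Skrzypacz \cite{SS} treated Brownian and Poisson signals together. Our upper bound follows \cite{RMM,AMP} in testing the incentive constraints at the best continuation value. Kandori and Obara \cite{KO} showed that private strategies can outperform public ones. Secret randomisation is used for monitoring, with a mediator, in \cite{RO,R}, and \cite{CZ} obtains approximate efficiency with communication and side-payments. Our audit combines secret randomisation with review periods \cite{Ra} and with the rare, large penalty of \cite{AMP}.

\subsection*{Contribution}

The results on repeated games just cited do not apply here. A deviator chooses the times and sizes of any number of impulses, the state is payoff-relevant and can be exhausted, and there is no mediator, message channel or side-payment. For a reserve with bounded downward jumps and a Brownian part, a common fixed cost and public randomisation, we prove two theorems. The first bounds all public equilibria at every discount rate and identifies their best payoff as the discount rate vanishes. The second shows that private strategies attain the cooperative payoff in the same limit. To our knowledge, the question has not been considered before for impulse games. One consequence is that restricting attention to Markov controls, or even to all pure strategies, can lose all but a vanishing fraction of the best equilibrium payoff.

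\subsection*{Organisation}

Section 2 presents the extraction problem and Section 3 defines the game. Section 4 states the results. Section 5 treats public equilibria and Section 6 constructs the efficient private equilibria. Examples and concluding remarks follow. The appendix proves two technical lemmas.

\section{A Common-Pool Problem: Extraction with Fixed Costs}

As in \cite[Example 7.1]{M}, firm $i$ consumes an amount $\xi\ge0$ by removing $y=\kappa+(1+\lambda_i)\xi$ from a common reserve. That example has a Brownian reserve and a zero-sum payoff. Here the reserve also jumps, and each firm maximises its own discounted consumption. We multiply the payoff of firm $i$ by $1+\lambda_i$, so that removing $y\ge\kappa$ earns $y-\kappa$. This does not change the equilibria, and total payoffs are always measured in these units.

\subsection*{Case I: Observed Withdrawals}

Suppose that the cause of each jump is public. An unscheduled withdrawal can then be answered by stripping the reserve. Patient firms can keep a large reserve and harvest it rarely, so the fixed cost is negligible and they share the whole mean growth $\alpha$ (Remark \ref{rem:observed}).

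\subsection*{Case II: Withdrawals Hidden among Shocks}

Suppose now that the cause is not public. Imitating a shock of size $z\ge\kappa$ earns $z-\kappa$. If continuation values are public, each of the $n$ values must therefore fall by $z-\kappa$ after such a shock. A large reserve has lost only $z$ in value, so the difference, when positive, has to be destroyed. This suggests a loss per unit time of
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\kappa):=\int\big((n-1)z-n\kappa\big)^+\,\nu(dz),
\end{equation}
where $\nu$ is the L\'evy measure of the shocks. The rest of the paper concerns this case.

\section{Description of the Game}

Without withdrawals the reserve is $x+L_t$, where $x>0$ and
\[
L_t=\alpha t+\beta B_t-\int_{(0,t]\times(0,A]} z\,\tilde N(dt',dz).
\]
Here $B$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson random measure with intensity $dt\,\nu(dz)$.

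\subsubsection*{Standing Assumptions}

\noindent A.1. We have $\alpha>0$ and $\beta>0$. The measure $\nu$ is carried by $(0,A]$ with $A<\infty$, and $\int z^2\nu(dz)<\infty$.

\noindent A.2. There are $n\ge2$ firms with a common discount rate $\delta>0$ and a common fixed cost $\kappa>0$. Enlarging $A$ if necessary, we take $\kappa\le A$.

\noindent A.3. The firms have a public randomisation device, consisting of a Poisson clock of rate one and a sequence of uniform variables $U_0,U_1,\dots$. Firm $i$ also has private uniform variables $U_{i,0},U_{i,1},\dots$. All of these are independent of each other and of $L$.

\subsubsection*{Canonical Description}

Call a shock \emph{large} if its size is at least $\kappa$. Only large shocks can be imitated. Let $\nu_\kappa$ be the restriction of $\nu$ to $[\kappa,A]$ and let $\bar\nu<\infty$ be its mass. Let $Y$ be $L$ with its large shocks removed. It is a L\'evy process with mean $\alpha_0=\alpha+\int z\,\nu_\kappa(dz)$. An \emph{exogenous event} is a large shock or a ring of the clock, and a ring is given size $0$.

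Play proceeds in rounds $k=0,1,\dots$, which begin at times $0=T_0\le T_1\le\cdots$. Round $j-1$ ends with an event of size $Z_j$. The \emph{public history} $H_k$ consists of $Y$ on $[0,T_k]$, the pairs $(T_j,Z_j)_{1\le j\le k}$ and the draws $U_0,\dots,U_k$. During round $k$ the reserve is $X_t=x+Y_t-\sum_{j\le k}Z_j$.

At the beginning of the round each firm forms a \emph{plan} $(\theta_i,y_i)$. Here $\theta_i\in[T_k,\infty]$ is a stopping time for the further evolution of $Y$. If $\theta_i<\infty$, the request $y_i\in[\kappa,X_{\theta_i}]$ is determined by $Y$ up to $\theta_i$. The round ends at the earliest of the $\theta_i$ and the next exogenous event. Plans that are not executed lapse unseen.

The size $Z_{k+1}$ is that of the exogenous event, or the sum of the requests that fall due. In the second case each requesting firm earns $y_i-\kappa$. If the sum exceeds the reserve $X$, the requesting firms instead share $X-\kappa$ equally and the reserve is exhausted. We call an event with $Z_{k+1}>0$ a \emph{drop}. The game ends at the first time $\tau_S$ at which the reserve is at most zero. The payoff $J_i$ is the expected sum of the earnings of firm $i$, discounted at rate $\delta$.

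Since $\theta_i=T_k$ is allowed, firms can react instantly. Almost surely no exogenous event coincides with a plan or with a jump of $Y$. Withdrawals up to time $t$ total at most $x+\sup_{[0,t]}L$ and each is at least $\kappa$, so rounds do not accumulate.

\begin{definition}
A \emph{strategy} of firm $i$ gives its plan in each round $k$ as a measurable function of $H_k$ and $U_{i,0},\dots,U_{i,k}$. It is \emph{public} if it uses only $H_k$ and $U_{i,k}$, and \emph{pure} if it uses only $H_k$. A profile is a \emph{Nash equilibrium} if no firm can increase its payoff by changing to any other strategy.
\end{definition}

A public strategy may randomise, but it does not use the memory of its earlier random choices. Threshold policies and Markov feedback controls are pure strategies.

\subsection*{Notation}

We write $V^{\rm co}_\delta(x)$ for the supremum of $\sum_iJ_i$ over all profiles. We write $V^{\rm NE}_\delta(x)$, $V^{\rm pub}_\delta(x)$ and $V^{\rm pure}_\delta(x)$ for the suprema over Nash equilibria in arbitrary, public and pure strategies. The survival probability of the unexploited reserve is
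\[
h(x)=\Prob(x+L_t>0\text{ for all }t\ge0),
\]
which is positive for $x>0$.

\section{Main Results}

Assumptions A.1--A.3 are in force throughout, and $\Lambda$ is given by \eqref{eq:Lambda}.

\begin{theorem}[Public equilibria]\label{thm:public}
Let $x>0$.
\begin{enumerate}
\item[(i)] For every $\delta>0$,\quad $V^{\rm pub}_\delta(x)\le x+\max\{nA,(\alpha-\Lambda)/\delta\}$.
\item[(ii)] $\displaystyle\lim_{\delta\downarrow0}\delta V^{\rm pub}_\delta(x)=\lim_{\delta\downarrow0}\delta V^{\rm pure}_\delta(x)=(\alpha-\Lambda)^+h(x)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Private equilibria]\label{thm:private}
For every $x>0$,
\[
\lim_{\delta\downarrow0}\delta V^{\rm NE}_\delta(x)=\lim_{\delta\downarrow0}\delta V^{\rm co}_\delta(x)=\alpha h(x).
\]
Moreover, for each $w\in(0,\alpha/n)$ and all small $\delta$ there is a Nash equilibrium in which firms $2,\dots,n$ use pure strategies, such that $\delta J_i\to wh(x)$ for every $i$ as $\delta\downarrow0$.
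\end{theorem}

Thus patient firms that use public strategies can keep exactly the fraction $(1-\Lambda/\alpha)^+$ of what private strategies achieve. This fraction does not depend on the initial reserve or on the Brownian volatility.

\begin{corollary}[A critical fixed cost]\label{cor:critical}
Suppose that $(n-1)\int z\,\nu(dz)>\alpha$, which holds in particular if the jumps have infinite variation. Then there is a unique $\kappa_c>0$ with $\Lambda(\kappa_c)=\alpha$, and the fixed costs split into three ranges.
\begin{enumerate}
\item[(i)] If $\kappa\le\kappa_c$, then $V^{\rm pub}_\delta(x)\le x+nA$ for every $\delta$, although $V^{\rm NE}_\delta(x)\to\infty$ as $\delta\downarrow0$.
\item[(ii)] If $\kappa>\kappa_c$ and $\Lambda(\kappa)>0$, the limit of $V^{\rm pub}_\delta/V^{\rm co}_\delta$ lies in $(0,1)$ and is strictly increasing in $\kappa$.
\item[(iii)] If $\Lambda(\kappa)=0$, which holds for $\kappa\ge(n-1)A/n$, this limit is one.
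\end{enumerate}
\end{corollary}

\begin{proof}
The function $\Lambda$ is finite and continuous on $(0,\infty)$ and strictly decreasing where it is positive. It tends to $(n-1)\int z\,\nu(dz)$ as $\kappa\downarrow0$. Now apply the two theorems.
\end{proof}

\section{Equilibria in Public Strategies}

\subsection*{Preliminaries}

By a \emph{date} we mean either a deterministic time, taken after all rounds that end at that time, or the beginning of a round, taken before its draws. At any date the future increments of $Y$ and the future exogenous events are independent of the past.

Fix a profile. Let $W^i$ be the conditional expectation of the remaining earnings of firm $i$, discounted to a given date, given everything public or private that has happened. Put $W=\sum_iW^i$. A number $K$ is a \emph{ceiling} for the profile if $W\le X+K$ almost surely at every date at which the game is still running.

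\begin{lemma}\label{lem:ceiling}
The number $A+\alpha/\delta$ is a ceiling for every profile. If for each $\delta$ a profile has a ceiling $K_\delta\ge0$, then
\[
\limsup_{\delta\downarrow0}\delta\sum_iJ_i\le h(x)\limsup_{\delta\downarrow0}\delta K_\delta .
\]
\end{lemma}

\begin{proof}
Take a date as time zero and let $\theta\le\tau_S$ be a stopping time. Integrate $e^{-\delta t}X_t$ by parts and use $X>0$ before $\tau_S$. This bounds the discounted withdrawals up to $\theta$ by
\begin{equation}\label{eq:budget}
X_0+\int_0^\theta e^{-\delta t}dL_t-e^{-\delta\theta}X_\theta ,
\end{equation}
where the last term is zero if $\theta=\infty$. Since $L_t-\alpha t$ is a square-integrable martingale and $X_{\tau_S}\ge-A$, the choice $\theta=\tau_S$ proves the first claim.

For the second, fix $t$. The earnings up to $t$ and the reserve at $t$ are each at most $x+\sup_{[0,t]}L$. Hence
\[
\sum_iJ_i\le2\,\E\Big[x+\sup_{[0,t]}L\Big]+K_\delta\,\Prob\big(x+L>0\text{ on }[0,t]\big).
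\]
Multiply by $\delta$, let $\delta\downarrow0$, and then let $t\to\infty$.
\end{proof}

The next lemma makes the argument of Section 2 precise.

\begin{lemma}\label{lem:shock}
Let $K\ge nA$ be a ceiling for a Nash equilibrium in public strategies. Almost surely, whenever a large shock of size $z$ strikes a reserve $X$, the total continuation value immediately afterwards is at most $X+K-\max\{z,n(z-\kappa)\}$.
\end{lemma}

\begin{proof}
We may assume $\bar\nu>0$. If $z\ge X$ the game ends, and the bound holds because $K\ge nA$. If $z<X$ the ceiling gives the bound $X-z+K$. It remains to prove the bound $X+K-n(z-\kappa)$ for $z<X$.

Fix a round $k$. Let $\hat W^i(t,z)$ be the continuation value of firm $i$ after the public history obtained by ending this round at time $t$ with a drop of size $z$. Since the strategies are public, it depends only on $H_k$, on $Y$ up to $t$ and on $(t,z)$. In particular it does not depend on the cause of the drop. Call $(t,z)$ \emph{tempting} if $\kappa\le z<X_t$ and
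\[
\sum_i\big(z-\kappa+\hat W^i(t,z)\big)>X_t+K ,
\]
where $X_t$ is the reserve before the drop.

Let $S'-T_k$ be exponential with rate $\bar\nu$ and let $\zeta'$ have law $\nu_\kappa/\bar\nu$, independently of each other and of everything else. Consider the following deviation by firm $i$. In round $k$, if $S'<\theta_i$ and $(S',\zeta')$ is tempting, it replaces its plan by $(S',\zeta')$. In all other respects it follows its equilibrium strategy. The firm can generate $(S',\zeta')$ and its usual draw from one uniform variable, so this is a strategy.

Let $E$ be the event that, in the undisturbed play, round $k$ is still running at $S'$ and $(S',\zeta')$ is tempting. The deviation changes the play only on $E$, and $E$ is the same for every firm. The equilibrium condition for firm $i$ gives
\[
\E\Big[1_E\,e^{-\delta S'}\big(\zeta'-\kappa+\hat W^i(S',\zeta')-W^i_{S'}\big)\Big]\le0 .
\]
Sum over $i$. Given the undisturbed play, $S'$ has a density, so $W_{S'}\le X_{S'}+K$ almost surely on $E$ by Fubini's theorem. The summed integrand is therefore strictly positive on $E$. It follows that
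\[
0=\Prob(E)=\E\iint 1_{\{\text{round $k$ is running at $t$}\}}\,1_{\{(t,z)\text{ is tempting}\}}\,e^{-\bar\nu(t-T_k)}\,\nu_\kappa(dz)\,dt .
\]
By the compensation formula, the same integral without the exponential factor is the probability that round $k$ ends with a tempting shock. This probability is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:public}: upper bounds]
Fix a Nash equilibrium in public strategies and let $K$ be its least ceiling that is at least $nA$. It is finite by Lemma \ref{lem:ceiling}. Take any date as time zero and condition on the past. Let $S$ and $\zeta$ be the time and size of the next large shock, with $S=\infty$ if $\bar\nu=0$. Put
\[
\theta=S\wedge\tau_S,\qquad I=\E\int_0^\theta e^{-\delta t}dt .
\]
Use \eqref{eq:budget} up to $\theta$, stopping just before the shock if $\theta=S$. On this interval $dL=dY$, and on $\{\tau_S<S\}$ the final reserve is at least $-\kappa$. Bounding the value after $S$ by Lemma \ref{lem:shock}, we obtain
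\[
W-X_0\le\alpha_0I+\kappa\,\E\big[e^{-\delta\tau_S};\tau_S<S\big]+\E\Big[e^{-\delta S}\big(K-\max\{\zeta,n(\zeta-\kappa)\}\big);S\le\tau_S\Big].
\]
We have $\max\{z,n(z-\kappa)\}=z+((n-1)z-n\kappa)^+$. By the compensation formula the last term equals $\big(\bar\nu K-\int z\,\nu_\kappa(dz)-\Lambda\big)I$. The same formula and $\E e^{-\delta\theta}=1-\delta I$ give $\E[e^{-\delta\tau_S};\tau_S<S]=1-(\delta+\bar\nu)I$. Hence
\[
W-X_0\le(\alpha-\Lambda+\bar\nu K)I+\kappa\big(1-(\delta+\bar\nu)I\big)\le\max\Big\{\frac{\alpha-\Lambda+\bar\nu K}{\delta+\bar\nu},\ \kappa\Big\}.
\]
The right side is thus a ceiling. If $K>nA$, minimality forces $K\le(\alpha-\Lambda+\bar\nu K)/(\delta+\bar\nu)$, that is, $K\le(\alpha-\Lambda)/\delta$. This proves (i). Lemma \ref{lem:ceiling} then gives the upper bound in (ii).
\end{proof}

\subsection*{A Verification Lemma}

All our equilibria rest on one threat. In a \emph{run}, every firm requests the whole reserve as soon as it is at least $\kappa$. A run from reserve $x$ gives each firm
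\[
R(x)=(x-\kappa)^+/n ,
\]
and no firm can do better against it. Indeed, if $x\ge\kappa$, a firm that does not join at once gets nothing. If $x<\kappa$, the reserve has no upward jumps and is exhausted when it equals $\kappa$, if not before. A run is therefore a pure equilibrium.

Fix $w>0$ and $s\in(0,1)$ such that
\begin{equation}\label{eq:C}
\alpha s-w>\int\big((1-s)z-\kappa\big)^+\nu_\kappa(dz).
\end{equation}
Put
\[
g=w/\delta,\qquad b=\delta^{-1/2},\qquad \Phi=s/g,\qquad \delta'=\log\E e^{\Phi L_1}.
\]
Let $\sigma_b$ and $\sigma_0$ be the first times at which $x+L$ is at least $b$ and at most $0$. Define
\[
G(x)=g\,\E\big[e^{-\delta'\sigma_b};\sigma_b<\sigma_0\big]\quad(0<x\le b),\qquad G(x)=0\quad(x\le0).
\]
This will be the value of each firm. The parameter $s$ is its slope near $b$. For $0<x\le b$ and $z\in[\kappa,A]$ put
\begin{equation}\label{eq:ell}
\begin{aligned}
\ell(x,z)&=\big(z-\kappa-G(x)+G(x-z)\big)^+1_{\{z<x\}},\\
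\ell(x,0)&=(\delta'-\delta)G(x)-\int\ell(x,z)\,\nu_\kappa(dz).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:G}
The function $G$ is continuous and strictly increasing on $[0,b]$. As $\delta\downarrow0$:
\begin{enumerate}
\item[(a)] $\delta G-wh\to0$ uniformly on $[0,b]$, and in particular $G(\kappa)\ge2b$ eventually;
\item[(b)] $g-G(b-y)\to sy$, uniformly for $y\ge0$ in bounded sets;
\item[(c)] eventually $0\le\ell(x,z)\le G(x-z)-R(x-z)$ for all $0<x\le b$ and all $z\in\{0\}\cup[\kappa,A]$ with $z<x$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. To impose a \emph{forfeit} $\ell\in[0,G(x)-R(x)]$ at reserve $x$ means to start a run with probability $\ell/(G(x)-R(x))$, using the next public draw. This lowers a promised value $G(x)$ by exactly $\ell$.

Our profiles alternate between two phases.

\smallskip
\noindent\emph{Waiting.} Nobody withdraws while the reserve is below $b$. An event of size $z\in\{0\}\cup[\kappa,A]$ at reserve $x>z$ is followed by the forfeit $\ell(x,z)$. A drop larger than $A$ starts a run.

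\smallskip
\noindent\emph{Payout.} This phase begins when the reserve equals $b$, and its rules use only what has happened since it began. It lasts a bounded time, and it ends in extinction, in a run, or in a return to waiting after at least one withdrawal, with a reserve in $(0,b]$.

\smallskip
A firm's \emph{score} in a payout phase is the sum of its earnings in the phase and of the terminal value $0$, $R$ or $G$, all discounted to the beginning of the phase. The phase is \emph{balanced} if every firm has expected score $g$ when all comply, and no firm can obtain more by deviating alone.

\begin{lemma}[Verification]\label{lem:verif}
If $\delta$ is small and the payout phase is balanced, the profile is a Nash equilibrium from every $x\in(0,b)$, and $J_i=G(x)$ for all $i$.
\end{lemma}

\begin{proof}
Consider one waiting round from reserve $x$, in which all firms other than $i$ comply. Write $X^\circ=x+L$. By the Markov property, $e^{-\delta't}G(X^\circ_t)$ stopped at $\sigma_0\wedge\sigma_b$ is a bounded martingale. Let $\theta$ be the earliest of $\sigma_0$, $\sigma_b$, the first exogenous event and the time planned by firm $i$. Integration by parts and optional stopping give
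\[
G(x)=\E\Big[e^{-\delta\theta}G(X^\circ_\theta)-(\delta'-\delta)\int_0^\theta e^{-\delta t}G(X_t^\circ)\,dt\Big].
\]
By \eqref{eq:ell} and the compensation formula, the subtracted term has the same expectation as the discounted forfeit caused by an exogenous event at $\theta$. So a compliant firm has expected discounted promise exactly $G(x)$ at $\theta$.

Suppose instead that firm $i$ withdraws $y$ at $\theta$, from a reserve $x'\in[\kappa,b)$. If $y\le A$ and $y<x'$, it obtains
\[
y-\kappa+G(x'-y)-\ell(x',y)\le G(x').
\]
Otherwise it starts a run or exhausts the reserve, and obtains at most $x'\le b\le G(\kappa)\le G(x')$. A withdrawal therefore cannot raise its value.

Since $G(b)=g$ and the payout phase is balanced, the discounted earnings of firm $i$ plus its discounted promise form a supermartingale along the successive waiting rounds and payout phases. They form a martingale if the firm complies. The promises are bounded. The sequence either ends, in a run or in extinction, or its times tend to infinity. Hence $J_i\le G(x)$, with equality under compliance.
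\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:public}: lower bound]
If $\Lambda\ge\alpha$, the run suffices. Otherwise let $0<w<(\alpha-\Lambda)/n$. At $s=1/n$ the right side of \eqref{eq:C} is $\Lambda/n$, so \eqref{eq:C} holds for some $s<1/n$. Fix $y_0$ with $(1/n-s)y_0>\kappa$.

The continuous function $y\mapsto G(b-y)+y/n-\kappa$ is less than $g$ at $y=n\kappa$. For small $\delta$ it exceeds $g$ at $y_0$, by Lemma \ref{lem:G}(b). Let $y\in(n\kappa,y_0)$ be a point at which it equals $g$.

In the payout phase each firm requests $y/n$ at once. Waiting resumes if the drop equals $y$, and otherwise a run starts. Compliance scores $g$. A lone deviator changes the total and scores at most $b<g$. By Lemma \ref{lem:verif} we have a pure equilibrium with $\delta\sum_iJ_i=n\delta G(x)\to nwh(x)$. Let $w\uparrow(\alpha-\Lambda)/n$.
\end{proof}

\begin{remark}\label{rem:observed}
If the cause of each drop is public, let every withdrawal during waiting start a run, and put $\ell(x,z)=0$ for $z\ge\kappa$. Condition \eqref{eq:C} can then be replaced by $\alpha s>w$, and the same proof gives pure equilibria that approach $\alpha h(x)$. The loss $\Lambda$ is thus due entirely to the confusion of impulses with shocks.
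\end{remark}

\section{Efficient Equilibria in Private Strategies}

We keep the waiting phase and replace the payout by a \emph{review}, in which firm 1 audits the others. If $\bar\nu=0$, the pure equilibria above already suffice, so assume $\bar\nu>0$. Fix
\[
0<w<\alpha/n,\qquad 1/n<s<1,\qquad(1-s)A\le\kappa .
\]
Then \eqref{eq:C} holds, because its right side is zero.

\subsection*{Preliminaries}

The firms have no side-payments, so rewards and fines must be delivered through withdrawals and forfeits. The next lemma describes what can be delivered from a reserve $b+r$. Its proof is in the appendix.

\begin{lemma}[Settlement]\label{lem:settle}
There is a Lipschitz function $f:\mathbb R^2\to\mathbb R$, depending only on $n$, $s$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] The function $f$ is within a bounded distance of a positively homogeneous Lipschitz function $f_\infty$, and $f_\infty(w,\alpha)>w$.
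\item[(b)] Let $(u,v,r)$ range over a bounded set with $v\le f(u,r)$. For small $\delta$ there are $\pi_1,\pi_2\ge\kappa$ and $\ell\ge0$, continuous in $(u,v,r)$ and bounded uniformly in $\delta$, such that $D:=2n\kappa+\pi_1+(n-1)\pi_2\ge r$ and
\[
\pi_1+G(b+r-D)-\ell=g+u,\qquad\pi_2+G(b+r-D)-\ell=g+v .
\]
\end{enumerate}
\end{lemma}

\subsection*{The Review}

The review has parameters $\rho>0$, $T>0$ and an integer $M\ge T$. We measure time and $Y$ from its beginning, when the reserve is $b$. It has three steps.

\smallskip
\noindent\emph{Step 1: observation.} Firm 1 makes \emph{decoy} withdrawals at the points of a private Poisson random measure with intensity $\rho\,dt\,\nu_\kappa(dz)$. It does so by drawing a fresh exponential time and a size in each round. The other firms do not withdraw. Rings of the clock are ignored, and a drop larger than $A$ starts a run.

The step is \emph{aborted} at the first time $t\le T$ at which the $M$-th drop occurs or $|Y_t|\ge M$. Otherwise it is \emph{completed} at time $T$. Let $\theta$ be the time at which it ends and let $(t_j,z_j)_{1\le j\le m}$ be its drops. The reserve is then $b+r$, where $r=Y_\theta-\sum_jz_j$.

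\smallskip
\noindent\emph{Step 2: report.} At time $\theta$, firm 1 requests $\kappa+\iota$ and every other firm requests $\kappa$. Here $\iota=\kappa/2$ if firm 1 made no decoy in Step 1, and $\iota=0$ otherwise. The firms read $\iota$ from the total. A total other than $n\kappa$ or $n\kappa+\kappa/2$ starts a run.

\smallskip
\noindent\emph{Step 3: settlement.} Put $a=\int(z-\kappa)\nu_\kappa(dz)$. With constants $C_1,c,d$ to be chosen below, the firms compute the public quantities
\begin{align}
P_1&=g-\sum_{j\le m}e^{-\delta t_j}(z_j-\kappa)+a\int_0^\theta e^{-\delta t}dt,& u&=e^{\delta\theta}P_1-g,\label{eq:P1}\\
Q&=\begin{cases}e^{-\delta T}\big(g+f(u,r)\big)&\text{if Step 1 was completed},\\ g-C_1M&\text{if it was aborted},\end{cases}\label{eq:Q}\\
P_2&=Q-c\,(1+\rho)^m1_{\{\iota>0\}}-d,& v&=e^{\delta\theta}P_2-g.\label{eq:P2}
\end{align}
Take $\pi_1,\pi_2,\ell$ from Lemma \ref{lem:settle}(b). At once, firm 1 requests $\kappa+\pi_1-\iota$ and every other firm requests $\kappa+\pi_2$. If the total is correct, the forfeit $\ell$ is imposed and waiting resumes. Otherwise a run starts.

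\smallskip
Steps 2 and 3 together remove $D$ from the reserve. They earn $\pi_1$ for firm 1 and $\pi_2$ for each other firm. So if they are carried out, a firm's score is its discounted earnings in Step 1 plus $P_1$ for firm 1, or plus $P_2$ for the others.

The term $c(1+\rho)^m1_{\{\iota>0\}}$ in \eqref{eq:P2} is a fine, charged when none of the drops was a decoy. Its conditional mean is $c$ however many shocks and decoys occur. Each withdrawal by another firm multiplies this mean by $1+\rho$.

\begin{proof}[Proof of Theorem \ref{thm:private}]
Lemma \ref{lem:ceiling} gives $\limsup_{\delta\downarrow0}\delta V^{\rm co}_\delta(x)\le\alpha h(x)$. By Lemmas \ref{lem:G}(a) and \ref{lem:verif}, and since $w<\alpha/n$ is arbitrary, it suffices to choose the constants so that the review is well defined and balanced for small $\delta$.

\smallskip
\noindent\emph{Choice of constants.} Suppose $\delta T\le1$. On every history of Step 1 that does not start a run, $|u|$ and $|r|$ are at most a constant times $M$. Also $e^{-\delta\theta}g\ge g-wT$. We can therefore fix $C_1$, independent of $\rho,T,M,\delta$, such that on all these histories
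\begin{equation}\label{eq:C1}
g-C_1M\le e^{-\delta\theta}\big(g+f(u,r)\big).
\end{equation}
Adding one drop to a completed Step 1, in such a way that it remains completed, changes $u$ by at most $3A$ and $r$ by at most $A$. It thus changes $Q$ by at most a constant $C_2$, again independent of $\rho,T,M,\delta$. Put
\begin{equation}\label{eq:cd}
c=\kappa+(A+C_2)/\rho,\qquad d=\E Q-c-g,
\end{equation}
where the expectation is taken under compliance.

We next arrange that $d>0$. Let $(t_j,z_j)$ run over all large shocks and decoys in $[0,T]$, with no stopping, and put
\[
u_T=(w+a)T-\sum_j(z_j-\kappa),\qquad r_T=Y_T-\sum_jz_j .
\]
As $\delta\downarrow0$, the variable $Q-g$ converges boundedly. Its limit is $f(u_T,r_T)-wT$ on completion and $-C_1M$ otherwise. The number of drops in $[0,T]$ and $\sup_{[0,T]}|Y|$ have finite second moments, so $M\,\Prob(\text{Step 1 is aborted})\to0$ as $M\to\infty$. Hence
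\[
\lim_{M\to\infty}\lim_{\delta\downarrow0}d=\E f(u_T,r_T)-wT-c .
\]
By the law of large numbers in $L^1$ and Lemma \ref{lem:settle}(a),
\[
\lim_{T\to\infty}\frac1T\,\E f(u_T,r_T)=f_\infty\Big(w-\rho a,\ \alpha-\rho\int z\,\nu_\kappa(dz)\Big).
\]
Choose $\rho$ so small that the right side exceeds $w$. This fixes $c$. Then choose $T$ large and finally $M$ large. For all small $\delta$, the constant $d$ is now positive and bounded.

By \eqref{eq:Q}--\eqref{eq:C1} and $d>0$, we have $v\le f(u,r)$ on every history. The variables $u$, $v$, $r$, $P_1-g$ and $P_2-g$ are bounded uniformly in small $\delta$. So Lemma \ref{lem:settle}(b) applies. The reserve stays within a bounded distance of $b$, all prescribed requests are feasible, and the forfeit is admissible.

\smallskip
\noindent\emph{Detectable deviations.} The total amount available during a review is at most $b+M$. A firm that starts a run by deviating, or exhausts the reserve, therefore scores at most $b+M$. For small $\delta$ this is less than every possible value of $P_1$ and $P_2$. The firm does better by complying from that point on.

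Any unilateral deviation in Step 3 changes the total and is of this kind. In Step 2 there are only two exceptions. Firm 1 may send the other report, which does not affect its score. Another firm may add $\kappa/2$ to its request. If $\iota=\kappa/2$, this starts a run. If $\iota=0$, it earns $\kappa/2$ but changes the report, which lowers $P_2$ by at least $c\ge\kappa$. It is unprofitable in both cases. We are left with withdrawals of sizes in $[\kappa,A]$ during Step 1.

\smallskip
\noindent\emph{Firm 1.} Whatever it withdraws, its earnings cancel the corresponding terms of \eqref{eq:P1}. Its score is
\[
g-\sum_{\text{large shocks }(t,z),\ t\le\theta}e^{-\delta t}(z-\kappa)+a\int_0^\theta e^{-\delta t}dt .
\]
By the compensation formula this has mean $g$ for every stopping time $\theta\le T$. Firm 1 is thus indifferent among all these plans, and in particular it is willing to make the decoys.

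\smallskip
\noindent\emph{Firm $i\ne1$.} By lack of memory we may draw the decoy measure on $[0,T]$ in advance, independently of the behaviour of firm $i$. Let $\Pi$ be the superposition of the decoys and the large shocks. Condition on $\Pi$, on $Y$, on the public device and on the private draws of firm $i$. The points of $\Pi$ are then independently genuine shocks, each with probability $1/(1+\rho)$.

The behaviour of firm $i$ in Step 1 is determined by the conditioning variables. So are $m$, $Q$ and the number $k$ of its own withdrawals. The fine is charged exactly when the other $m-k$ drops are all genuine. Its conditional mean is therefore
\[
c\,(1+\rho)^m(1+\rho)^{-(m-k)}=c\,(1+\rho)^k\ge c+c\rho k .
\]
Let $Q^\circ$ be the value of $Q$ under compliance, for the same $\Pi$ and $Y$. If Step 1 is completed under the deviation, it is also completed under compliance, and $Q\le Q^\circ+C_2k$. If it is aborted under the deviation, then $Q=g-C_1M\le Q^\circ$ by \eqref{eq:C1}. The withdrawals earn at most $Ak$. By \eqref{eq:cd}, the conditional score is at most
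\[
Ak+Q^\circ+C_2k-c-c\rho k-d\le Q^\circ-c-d ,
\]
with equality under compliance. The right side has mean $g$. Hence the review is balanced.
\end{proof}

The only departure from public strategies is in Step 2, where firm 1 recalls whether it made a decoy. The continuation values after a drop now depend on its cause, which is why Lemma \ref{lem:shock} no longer applies.

\section{Examples}

\begin{example}[Shocks of one size]
Let shocks of size $A>\kappa$ arrive at rate $p>0$. Then $\Lambda=p\big((n-1)A-n\kappa\big)^+$. By Theorem \ref{thm:public}, public equilibria keep a positive fraction of the cooperative payoff in the limit if and only if
\[
n<\frac{A+\alpha/p}{A-\kappa}.
\]
For a duopoly with $\alpha=p=1$ and $A=3$, the fraction is $0$ for $\kappa\le1$, it is $2\kappa-2$ for $1\le\kappa\le3/2$, and it is $1$ for $\kappa\ge3/2$. With private strategies the fraction is one for every $n$ and every $\kappa>0$.
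\end{example}

\begin{example}[Many small shocks]
Let $n=2$ and $\nu(dz)=Cz^{-1-\eta}dz$ on $(0,A]$, with $C>0$ and $1<\eta<2$. Then
\[
\Lambda(\kappa)=C\int_{2\kappa}^A(z-2\kappa)z^{-1-\eta}dz\sim\frac{C\,(2\kappa)^{1-\eta}}{\eta(\eta-1)}\qquad(\kappa\downarrow0).
\]
Corollary \ref{cor:critical} applies for every $C$. Jumps of arbitrarily small variance therefore keep all public equilibrium payoffs bounded, once the fixed cost is small enough. By contrast, if $\nu=0$ then $\Lambda=0$, and pure equilibria are efficient in the limit however large the Brownian volatility is.
\end{example}

\section{Conclusion}

When impulses can pass for shocks, the fixed cost limits the gain from imitation. Under A.1--A.3, this effect determines the best public equilibrium for patient firms through the single constant $\Lambda$. A small rate of deliberate imitation by one firm removes the loss.

Our solution concept is Nash equilibrium, as in \cite{M}. The only threat used is the run, which is itself an equilibrium, but we have not specified beliefs off the equilibrium path. We have not treated unequal fixed costs or unbounded shocks, and we do not determine the best equilibrium at a fixed discount rate.

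\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:G}]
We use the following facts about spectrally negative L\'evy processes \cite[Theorem 3.12 and Chapter 8]{K}. The process $x+L$ reaches a level $y\ge x$ without overshoot, at a time $\sigma_y$ with $\E e^{-\delta'\sigma_y}=e^{-\Phi(y-x)}$. The functions $G$ and $h$ are constant multiples of scale functions, so they are continuous and strictly increasing on $[0,b]$ and $[0,\infty)$ respectively. They vanish at zero because $\beta>0$.

Since the jumps are bounded and $\alpha>0$, there is $\gamma>0$ with $\E e^{-\gamma L_1}\le1$. Optional stopping gives $1-h(x)\le e^{-\gamma x}$. The strong Markov property gives $h(x)=\Prob(\sigma_b<\sigma_0)h(b)$. Consequently
\[
e^{-\Phi(b-x)}-\big(1-h(x)\big)\le\frac{G(x)}g\le\min\Big\{e^{-\Phi(b-x)},\frac{h(x)}{h(b)}\Big\}.
\]
As $\Phi b\to0$ and $h(b)\to1$, this proves (a). As $g(1-e^{-\Phi y})\to sy$ and $ge^{-\gamma(b-y)}\to0$, uniformly for bounded $y$, it also proves (b).

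For (c), note first that $\delta'/\Phi\to\alpha$, so that $(\delta'-\delta)g\to\alpha s-w>0$. By \eqref{eq:C} we can choose $\varepsilon\in(0,1)$ with
\[
(1-\varepsilon)(\alpha s-w)>\int\big(z-\kappa-(1-\varepsilon)sz\big)^+\nu_\kappa(dz).
\]
Choose $x_0>A+\kappa$ with $h(x_0)>1-\varepsilon/2$, and let $\delta$ be small.

Suppose $x_0\le x\le b$. Then $G(x)\ge(1-\varepsilon/2)g$ by (a), and so $(\delta'-\delta)G(x)\ge(1-\varepsilon)(\alpha s-w)$. The strong Markov property at the first passage from $x-z$ to $x$ gives $G(x-z)\le e^{-\Phi z}G(x)$. Thus $G(x)-G(x-z)\ge(1-\varepsilon)sz$ for $z\in[\kappa,A]$. By the choice of $\varepsilon$ we get $\ell(x,0)\ge0$. All the numbers $\ell(x,z)$ are bounded uniformly in $\delta$, whereas $G(x-z)-R(x-z)\ge G(\kappa)-b\to\infty$.

Suppose $x<x_0$. By (a) and the strict monotonicity of $h$, the difference $G(x)-G(x-z)$ tends to infinity uniformly over $\kappa\le z<x\le x_0$. Hence $\ell(x,z)=0$ for $z\ge\kappa$, and $\ell(x,0)=(\delta'-\delta)G(x)$ lies in $[0,G(x)/2]$. Finally $R\le G/2$ on $(0,b]$, because $R=0$ on $(0,\kappa]$ and $G(\kappa)\ge2b$. This proves (c).
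\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:settle}]
Put $\Gamma=2n\kappa+u+(n-1)v-r$ and consider the inequalities
\begin{equation}\label{eq:three}
\frac\Gamma n+1\le0,\qquad s\Gamma+(ns-1)(\kappa-u)+1\le0,\qquad s\Gamma+(ns-1)(\kappa-v)+1\le0 .
\end{equation}
Their left sides are affine in $(u,v,r)$. The coefficients of $v$ are $(n-1)/n$, $s(n-1)$ and $1-s$, which are all positive. So \eqref{eq:three} is equivalent to $v\le f(u,r)$, where $f$ is the minimum of three affine functions. Let $f_\infty$ be the minimum of their linear parts.

Choose $w'>w$ with $w+(n-1)w'<\alpha$. Since $ns>1$, all three inequalities hold at $(u,v,r)=(Tw,Tw',T\alpha)$ for large $T$. Hence $f_\infty(w,\alpha)\ge w'$, which proves (a).

For (b), put
\[
\mu=\max\{-\Gamma/n,\ \kappa-u,\ \kappa-v\},\qquad\pi_1=u+\mu,\qquad\pi_2=v+\mu .
\]
Then $\pi_1,\pi_2\ge\kappa$ and $D-r=\Gamma+n\mu\ge0$. The inequalities \eqref{eq:three} say that $s\Gamma+(ns-1)\mu+1\le0$, that is, $\mu\ge s(D-r)+1$. Since $D-r$ is bounded, Lemma \ref{lem:G}(b) shows that
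\[
\ell:=\mu-\big(g-G(b+r-D)\big)
\]
lies in $[0,\mu]$ for small $\delta$. The two identities follow by substitution.
\end{proof}

\end{document}
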